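# CUBIC ERROR ESTIMATES FOR HALLEY'S METHOD: HOW OFTEN THE CENTERED LIPSCHITZ CONDITION CAN FAIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Ren derived a cubic error estimate for Halley's method from a Lipschitz condition on the second Fréchet derivative, centered at the solution. We determine how far this hypothesis is from being necessary. We consider $C^2$ operators with invertible derivative, a varying right-hand side, and local estimates whose constant does not depend on the starting point. In every real Banach space the estimate implies the hypothesis outside a $\sigma$-porous set of solutions. In $\mathbb R^N$, $N\ge2$, the solutions at which the estimate holds but the centered Hölder condition with exponent $\alpha\in(0,1]$ fails form a null set for the Hausdorff measure of dimension $N-1+\frac{2\alpha}{3-\alpha}$. This dimension is attained by an operator for which the estimate holds at every solution.

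**MSC 2000.** 65J15, 65H10, 26B05, 28A78.

**Keywords.** Halley's method, Banach space, local convergence, centered Lipschitz condition, porous set, Hausdorff dimension.

## 1. INTRODUCTION

Let $X$, $Y$ be real Banach spaces and let $D\subset X$ be open. This study deals with the iterative solution of the equation

$$F(x)=b. \tag{1.1}$$

We assume throughout that

(A) $F:D\to Y$ is twice continuously Fréchet differentiable, and $F'(x)$ has a bounded inverse for each $x\in D$.

Each $y\in D$ solves (1.1) with $b=F(y)$. Halley's method for this equation is $x_{n+1}=T_y(x_n)$, where

$$T_y(x)=x-(I-L_y(x))^{-1}F'(x)^{-1}(F(x)-F(y)) \tag{1.2}$$

and $L_y(x)=\frac12F'(x)^{-1}F''(x)F'(x)^{-1}(F(x)-F(y))$. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

Cubic convergence is usually derived from regularity of $F''$ on a whole neighborhood; see [1], [7] and, for a recent matrix version, [12]. Conditions centered at a single point were used by Xu and Ling [11] and by Argyros and Ren [2]. The local analysis in [2] assumes that

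$(H_2)$ $\|F'(y)^{-1}(F'(x)-F'(y))\|\le l\|x-y\|$ for $x\in D$;

$(H_3)$ $\|F'(y)^{-1}F''(y)\|\le c$;

$(H_4)$ $\|F'(y)^{-1}(F''(x)-F''(y))\|\le d\|x-y\|$ for $x\in D$.

**Theorem 1** ([2, Theorem 5]). *Suppose $(H_2)$–$(H_4)$. There are $r>0$ and a continuous function $e$ on $[0,r)$, determined by $c,d,l$, with the following property. If $U(y,r)\subset D$, then Halley's method converges to $y$ from each $x_0\in U(y,r)$, and*

$$\|x_{n+1}-y\|\le e(\|x_n-y\|)\,\|x_n-y\|^3,\qquad n\ge0 .$$

Under (A), conditions $(H_2)$ and $(H_3)$ always hold near $y$. So we ask whether $(H_4)$ can be weakened. For $\alpha,\gamma\in(0,1]$ define

$$Q_\gamma=\{y\in D:\ \|T_y(x)-y\|=O(\|x-y\|^{2+\gamma})\text{ as }x\to y\},$$

$$\Lambda_\alpha=\{y\in D:\ \|F''(x)-F''(y)\|=O(\|x-y\|^{\alpha})\text{ as }x\to y\}.$$

The constants may depend on $y$. Theorem 1 gives $\Lambda_1\subset Q_1$. The inclusion can be strict.

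**Example 2.** For $x=(\xi_1,\xi_2)$ near $0\in\mathbb R^2$, let

$$F(x)=(\xi_1,\ \xi_2+g(x)),\qquad g(x)=\frac{\xi_2^{11}}{\xi_1^6+\xi_2^8},\qquad g(0)=0 .$$

The substitution $x\mapsto(t^4\xi_1,t^3\xi_2)$ multiplies $\partial_1^i\partial_2^jg$ by $t^{9-4i-3j}$. This exponent is positive for $i+j\le2$. Hence $g\in C^2$, $g'(0)=0$ and $g''(0)=0$. Differentiating $g(tx)$ twice at $t=1$, we get

$$g''(x)(x,x)=\xi_2^3(20\theta-22\theta^2+8\theta^3),\qquad \theta=\frac{\xi_2^8}{\xi_1^6+\xi_2^8}\in[0,1].$$

By Lemma 3 below, $0\in Q_1$. However, $\partial_1^2g(t^4,t^3)=\frac32t$, so $0\notin\Lambda_\alpha$ for $\alpha>\frac13$. $\square$

We find out how many solutions can behave in this way. Under (A) we prove the following.

1. The set $Q_\gamma\setminus\Lambda_\gamma$ is empty in dimension one and $\sigma$-porous in every Banach space. In $\mathbb R^N$, the cubic estimate, the local form of $(H_4)$ and the existence of $F'''(y)$ are equivalent for almost every $y$.

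2. In $\mathbb R^N$, $N\ge2$, and for $0<\alpha\le\gamma\le1$, the set $Q_\gamma\setminus\Lambda_\alpha$ is null for the Hausdorff measure of dimension
$$s=N-1+\frac{2\alpha}{\gamma(2+\gamma-\alpha)}. \tag{1.3}$$

3. For all these $N,\alpha,\gamma$ the dimension $s$ is attained, even when $Q_\gamma=\mathbb R^N$. Moreover, $t^s$ cannot be replaced by any gauge $\varphi$ with $\varphi(t)/t^s\to\infty$ as $t\to0$.

Statements 2 and 3 are the main results. As in Theorem 1, one error constant has to serve all starting points near a given solution. Example 13 shows that this requirement cannot be dropped.

The papers cited above give sufficient conditions only. The closest converse result known to us belongs to nonsmooth analysis. Our condition (2.3) is a second order analogue of the $p$-order semismoothness of Qi and Sun [9]. Gfrerer and Outrata [6] show that a map with a semismooth derivative on an open subset of $\mathbb R^N$ is strictly differentiable almost everywhere. That statement involves no Hölder exponents, and we know of no earlier counterpart of (1.3).

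Several of our tools are classical. The comparison of Taylor polynomials on closed sets goes back to Whitney [10] and to Calderón and Zygmund [3]. The passage from empty cones to Lipschitz graphs can be found in [8, Chapter 15], and the mass distribution method for Cantor sets in [4, Chapter 4].

Section 2 treats Banach spaces. Section 3 proves the bound (1.3) and its sharpness. Section 4 closes the paper with three examples.

## 2. CONVERSE ANALYSIS IN BANACH SPACES

For a bounded symmetric bilinear operator $B$, write $Bv^2=B(v,v)$ and $\|B\|_0=\sup_{\|v\|=1}\|Bv^2\|$. Polarization gives $\|B\|_0\le\|B\|\le2\|B\|_0$. We first describe $Q_\gamma$ without reference to the iteration.

**Lemma 3.** *Suppose* (A) *and let $0<\gamma\le1$. Then $y\in Q_\gamma$ if and only if*

$$\|[F''(x)-F''(y)](x-y)^2\|=O(\|x-y\|^{2+\gamma})\quad\text{as }x\to y. \tag{2.1}$$

*In particular $\Lambda_\gamma\subset Q_\gamma$, with equality if $\dim X=1$.*

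*Proof.* Set $h=y-x$, $u=F'(x)^{-1}(F(y)-F(x))$, $M=F'(x)+\frac12F''(x)u$ and

$$\Theta(x)=F(y)-F(x)-F'(x)h-\tfrac12F''(x)h^2 .$$

As $x\to y$, we have $u-h=O(\|h\|^2)$ and $M\to F'(y)$. Hence $T_y(x)=x+M^{-1}(F(y)-F(x))$ is defined near $y$, and

$$M(T_y(x)-y)=\Theta(x)-\tfrac12F''(x)(u-h,h)=\Theta(x)+O(\|h\|^3). \tag{2.2}$$

Thus $y\in Q_\gamma$ if and only if, for some $C$ and all $x$ near $y$,

$$\|\Theta(x)\|\le C\|x-y\|^{2+\gamma}. \tag{2.3}$$

For a unit vector $v$ and small $t>0$, put

$$f(t)=F(y+tv)-F(y)-tF'(y)v-\tfrac12t^2F''(y)v^2 .$$

Then $f(0)=f'(0)=f''(0)=0$ and

$$\Theta(y+tv)=-f(t)+tf'(t)-\tfrac12t^2f''(t).$$

Condition (2.1) says that $f''(t)=O(t^\gamma)$ uniformly in $v$. By integration, it implies (2.3).

Conversely, assume (2.3) and put $w(t)=f(t)/t$. Then $w''(t)=-2t^{-3}\Theta(y+tv)$, and $w'(t)\to0$ as $t\to0$. It follows that $\|w''(t)\|\le2Ct^{\gamma-1}$ and $\|w'(t)\|\le2Ct^\gamma/\gamma$. Therefore

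$$\|f''(t)\|=\|tw''(t)+2w'(t)\|\le(2+4/\gamma)\,Ct^\gamma,$$

which is (2.1). $\square$

Condition (2.1) controls $F''(x)$ only in the direction of $y$. Other solutions will supply the other directions. Fix $\gamma$. For $m=1,2,\dots$, let $E_m$ be the set of all $y$ such that $U(y,1/m)\subset D$ and

$$\|[F''(x)-F''(y)](x-y)^2\|\le m\|x-y\|^{2+\gamma}\quad\text{for }x\in U(y,1/m). \tag{2.4}$$

These sets increase with $m$. They are closed because $F''$ is continuous, and their union is $Q_\gamma$ by Lemma 3.

**Lemma 4.** *Let $y\in E_m$, $\|x-y\|<\frac1{2m}$ and $B=F''(x)-F''(y)$.*

(a) *If $z\in E_m$ and $\|z-y\|<\frac1{2m}$, then*

$$\|F''(z)-F''(y)\|_0\le10m\|z-y\|^\gamma, \tag{2.5}$$

$$\|B(z-x)^2\|\le11m(\|x-y\|+\|z-y\|)^{2+\gamma}. \tag{2.6}$$

(b) *Let $v$ be a unit vector with $\|Bv^2\|\ge\frac34\|B\|_0$. If $t>0$ satisfies $\|x-y\|\le t\le\frac1{6m}$ and $1400\,m\,t^\gamma\le\|B\|_0$, then*

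$$U(x+tv,\ t/10)\cap E_m=\emptyset .$$

*Proof.* (a) Let $p_y$ and $p_z$ be the Taylor polynomials of $F$ of degree two at $y$ and $z$. The integral form of the remainder and (2.4) give

$$\|F(w)-p_y(w)\|\le\tfrac m2\|w-y\|^{2+\gamma}\quad\text{for }w\in U(y,1/m),$$

and likewise for $z$. Put $p=p_z-p_y$ and $\delta=\|z-y\|$. For each unit vector $v$,

$$\delta^2[F''(z)-F''(y)]v^2=p(y+\delta v)+p(y-\delta v)-2p(y).$$

Here $\|p(y\pm\delta v)\|\le\frac92m\delta^{2+\gamma}$ and $\|p(y)\|\le\frac12m\delta^{2+\gamma}$. This proves (2.5). To obtain (2.6), write

$$B=[F''(x)-F''(z)]+[F''(z)-F''(y)],$$

and apply (2.4) at $z$ to the first term and (2.5) to the second.

(b) If $\|w-v\|<\frac1{10}$, then

$$\|Bw^2\|\ge\|Bv^2\|-\|B(w-v,w+v)\|\ge\left(\tfrac34-2\cdot\tfrac1{10}\cdot\tfrac{21}{10}\right)\|B\|_0\ge\tfrac14\|B\|_0 .$$

Suppose that $z=x+tw\in E_m$. Since $\|z-y\|\le2.1t<\frac1{2m}$, estimate (2.6) yields

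$$\tfrac14t^2\|B\|_0\le11m(3.1t)^{2+\gamma}\le330\,m\,t^{2+\gamma}.$$

This contradicts the assumption on $t$. $\square$

A set $S$ is *porous at* $y$ if, for some $c>0$ and for arbitrarily small $t$, the ball $U(y,t)$ contains a ball of radius $ct$ that misses $S$. A set is *$\sigma$-porous* if it is a countable union of sets that are porous at each of their points. Such sets are of the first category, and in $\mathbb R^N$ they have Lebesgue measure zero; see [13].

**Theorem 5.** *Suppose* (A) *and let $0<\gamma\le1$.*

(a) *The set $Q_\gamma\setminus\Lambda_\gamma$ is $\sigma$-porous.*

(b) *If $Q_\gamma=D$, then $F''$ is locally Hölder continuous with exponent $\gamma$ on a dense open subset of $D$.*

(c) *If $X=Y=\mathbb R^N$, then $Q_1$, $\Lambda_1$ and the set of points at which $F'''$ exists differ by sets of Lebesgue measure zero.*

*Proof.* (a) Let $y\in E_m\setminus\Lambda_\gamma$. There are points $x\ne y$ arbitrarily close to $y$ with

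$$\|F''(x)-F''(y)\|_0\ge1400\,m\|x-y\|^\gamma .$$

Lemma 4(b) with $t=\|x-y\|$ gives a ball of radius $t/10$ in $U(y,3t)$ that misses $E_m$. So $E_m\setminus\Lambda_\gamma$ is porous at each of its points.

(b) By Baire's theorem, each ball in $D$ contains a smaller ball that lies in some $E_m$. Apply (2.5) there.

(c) If $F'''(y)$ exists, then $y\in\Lambda_1\subset Q_1$. The set $Q_1\setminus\Lambda_1$ is null by (a). Stepanov's theorem [5, 3.1.9] states that a map $G$ between Euclidean spaces is differentiable at almost every $y$ at which $\limsup_{x\to y}\|G(x)-G(y)\|/\|x-y\|$ is finite. Apply it to $G=F''$. $\square$

**Remark 6.** Replace $(I-L_y)^{-1}$ in (1.2) by any operator of the form $I+L_y+O(\|L_y\|^2)$. Since $L_y(x)=O(\|x-y\|)$, this changes $T_y(x)$ by $O(\|x-y\|^3)$ and leaves $Q_\gamma$ unchanged. All our results on $Q_\gamma$ therefore hold for the Chebyshev and super-Halley methods as well. $\square$

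## 3. THE EXCEPTIONAL SET IN FINITE DIMENSIONS

In this section $X=Y=\mathbb R^N$ with the Euclidean norm, $N\ge2$ and $0<\alpha\le\gamma\le1$. Set

$$\nu=\frac{2\alpha}{\gamma(2+\gamma-\alpha)}\in(0,1],\qquad s=N-1+\nu .$$

A *gauge* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. We denote the corresponding Hausdorff measure by $\mathcal H^\varphi$, and by $\mathcal H^s$ when $\varphi(t)=t^s$. A set is *$\delta$-separated* if its points are at mutual distances at least $\delta$.

We need an elementary covering estimate.

**Lemma 7.** *Let $q$ be a real quadratic form with $\max_{\|v\|=1}|q(v)|=1$, and let $0<\rho\le r$. Then*

$$Z=\{z:\ \|z\|\le r,\ |q(z)|\le\rho^2\}$$

*can be covered by at most $C_N(r/\rho)^{N-1}$ balls of radius $2\rho$.*

*Proof.* Let $w$ be within distance $\rho$ of $Z$. Expanding $q$ at $w$ gives $|q(w)|\le2\rho^2+\rho\|\nabla q(w)\|$. Hence either

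$$|q(w)|\le4\rho^2,\qquad\text{or}\qquad 0<|q(w)|\le2\sqrt N\rho\,|\partial_iq(w)|\ \text{ for some }i .$$

Take a unit vector $v$ with $|q(v)|=1$. On a line parallel to $v$, the form $q$ is, up to sign, a monic quadratic polynomial. The first inequality can hold only within distance $2\rho$ of one of its complex roots.

On a line parallel to the $i$-th axis, $q$ is a polynomial $p$ of degree at most two. If $p$ is constant, the second inequality never holds. Otherwise $|p'(t)/p(t)|\le2/\operatorname{dist}(t,\{\text{roots of }p\})$, so it can hold only within distance $4\sqrt N\rho$ of a root.

By Fubini's theorem, the $\rho$-neighborhood of $Z$ has volume at most $C\rho r^{N-1}$. A maximal $2\rho$-separated subset of $Z$ therefore has at most $C_N(r/\rho)^{N-1}$ points. $\square$

We can now bound the exceptional set.

**Theorem 8.** *Suppose* (A) *in $\mathbb R^N$, $N\ge2$, and let $0<\alpha\le\gamma\le1$. Then*

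$$\mathcal H^s(Q_\gamma\setminus\Lambda_\alpha)=0 .$$

*Proof.* If $\alpha=\gamma$, then $s=N$ and Theorem 5(a) applies. Let $\alpha<\gamma$. Fix $m$ and put $E=E_m\cap\overline U(0,m)$. It suffices to show that $\mathcal H^s(E\setminus\Lambda_\alpha)=0$. The constants $C$ below depend only on $N,m,\alpha,\gamma$.

We use three scales:

$$r_j=2^{-j},\qquad R_j=\Big(\frac{r_j^\alpha}{1400\,m}\Big)^{1/\gamma},\qquad \rho_j=r_j^{(2+\gamma-\alpha)/2}.$$

They satisfy

$$\rho_j/r_j\to0,\qquad r_j/R_j\to0,\qquad \rho_j^{\,\nu}=(1400\,m)^{1/\gamma}R_j . \tag{3.1}$$

We consider only large $j$, so that $40r_j\le R_j\le\frac1{6m}$.

Let $S_j$ be the set of $y\in E$ for which there is a point $x_y$ with

$$\|x_y-y\|\le r_j,\qquad \|B_y\|_0\ge r_j^\alpha,\qquad\text{where } B_y=F''(x_y)-F''(y).$$

Each point of $E\setminus\Lambda_\alpha$ lies in infinitely many $S_j$. Given $j$ and $y\in S_j$, fix such an $x_y$ and a unit vector $v_y$ with $\|B_yv_y^2\|=\|B_y\|_0$. Lemma 4(b) gives

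$$U(x_y+tv_y,\ t/10)\cap E=\emptyset\qquad\text{for }r_j\le t\le R_j. \tag{3.2}$$

*Step 1: the scale $R_j$.* Choose a maximal $R_j$-separated subset of $S_j$, and let $n_j$ be its cardinality. For each of its points $y$, the ball $U(x_y+R_jv_y,R_j/20)$ lies in $U(y,3R_j)$. By (3.2), it also lies in

$$W_j=\{w:\ R_j/20\le\operatorname{dist}(w,E)\le3R_j\}.$$

The balls $U(y,3R_j)$ have bounded overlap, so $n_jR_j^N\le C\operatorname{vol}(W_j)$. The sequence $R_j$ decreases geometrically. Hence the sets $W_j$ also have bounded overlap, and they lie in a fixed bounded set. Consequently

$$\sum_jn_jR_j^N<\infty. \tag{3.3}$$

*Step 2: the scale $r_j$.* The set $S_j$ is covered by $n_j$ balls of radius $R_j$. We can therefore split it into at most $Cn_j$ pieces $G$ with two properties: $\operatorname{diam}G\le R_j$, and all $v_y$ with $y\in G$ are within $\frac1{40}$ of one unit vector $e=e(G)$.

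Let $y,z\in G$ and $t=\|z-y\|\ge40r_j$. If $\|(z-y)/t-e\|\le\frac1{40}$, then

$$\|z-x_y-tv_y\|\le\|z-y-te\|+\|y-x_y\|+t\|e-v_y\|\le\tfrac3{40}t,$$

contrary to (3.2). Interchanging $y$ and $z$, we see that $(z-y)/t$ is at distance more than $\frac1{40}$ from both $e$ and $-e$. So the orthogonal projection $\pi$ onto $e^\perp$ satisfies

$$\|\pi z-\pi y\|\ge\tfrac1{80}\|z-y\| .$$

Thus $\pi$ maps a $40r_j$-separated subset of $G$ injectively onto an $(r_j/2)$-separated subset of $e^\perp$ of diameter at most $R_j$. It follows that $G$ is covered by at most $C(R_j/r_j)^{N-1}$ balls $U(y,40r_j)$ with $y\in G$.

*Step 3: the scale $\rho_j$.* For such a center $y$, put

$$q(w)=\frac{\langle B_yw^2,\,B_yv_y^2\rangle}{\|B_y\|_0^2}.$$

The maximum of $|q|$ on the unit sphere is $1$. If $z\in E\cap U(y,40r_j)$, then $\|z-x_y\|\le41r_j$, and (2.6) gives

$$|q(z-x_y)|\le11m(41r_j)^{2+\gamma}r_j^{-\alpha}\le C\rho_j^2 .$$

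By (3.1) and Lemma 7, for large $j$ the set $E\cap U(y,40r_j)$ is covered by at most $C(r_j/\rho_j)^{N-1}$ balls of radius $C\rho_j$.

Together, the three steps cover $S_j$ by at most $Cn_j(R_j/\rho_j)^{N-1}$ balls of radius $C\rho_j$. By (3.1), the sum of the $s$-th powers of their diameters is at most

$$Cn_jR_j^{N-1}\rho_j^{\,\nu}\le Cn_jR_j^N .$$

For every $J$, the set $E\setminus\Lambda_\alpha$ is contained in $\bigcup_{j\ge J}S_j$. Letting $J\to\infty$ and using (3.3) finishes the proof. $\square$

The next theorem shows that this bound cannot be improved. Its construction follows the same three scales. The solutions lie in plates of thickness about $\rho$, which are a distance $R$ apart and have gaps of width about $r$. The second derivative is large only in these gaps, and only in the direction normal to the plates.

**Theorem 9.** *Let $N\ge2$ and $0<\alpha\le\gamma\le1$. Let $\varphi$ be a gauge with $\varphi(t)/t^s\to\infty$ as $t\to0$. There are an operator $F:\mathbb R^N\to\mathbb R^N$ satisfying* (A) *and a compact set $P$ such that*

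$$Q_\gamma=\mathbb R^N,\qquad P\cap\Lambda_\alpha=\emptyset,\qquad\mathcal H^\varphi(P)=\infty .$$

*In particular, $Q_\gamma\setminus\Lambda_\alpha$ can have Hausdorff dimension exactly $s$.*

*Proof.* *Step 1: the parameters.* Put $r_0=\rho_0=1$. For $k\ge1$ and a number $r_k\in(0,1)$ still to be chosen, set

$$A_k=8k\,r_k^\alpha,\qquad R_k=A_k^{1/\gamma},\qquad\rho_k=\big(r_k^{2+\gamma}/A_k\big)^{1/2}.$$

Since $A_k\ge8r_k^\gamma$, we have

$$\rho_k\le r_k\le R_k/8,\qquad R_k=(8k)^{1/\gamma+\nu/2}\rho_k^{\,\nu}. \tag{3.4}$$

The number $M_k=(8k)^{1/\gamma+\nu/2}/(\rho_{k-1}r_{k-1})$ does not depend on $r_k$. So we can choose the $r_k$ in turn so small that

$$A_k\le2^{-k},\qquad R_k\le\rho_{k-1}/2,\qquad\varphi(t)\ge kM_kt^s\ \text{ for }0<t\le R_k. \tag{3.5}$$

In particular, $r_k\le r_{k-1}/16$.

*Step 2: the set.* Let $\mathcal I_0=\mathcal J_0=\{[-1,1]\}$. In each member of $\mathcal I_{k-1}$ place $\lfloor2\rho_{k-1}/R_k\rfloor$ nonoverlapping intervals of length $R_k$. Their closed middle parts of length $2\rho_k$ form the family $\mathcal I_k$. In each member of $\mathcal J_{k-1}$ place $\lfloor2r_{k-1}/(8r_k)\rfloor$ nonoverlapping intervals of length $8r_k$. Their closed middle parts of length $2r_k$ form the family $\mathcal J_k$.

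Distinct midpoints are at least $R_k$ apart in $\mathcal I_k$, and at least $8r_k$ apart in $\mathcal J_k$. Define

$$P_1=\bigcap_k\bigcup_{I\in\mathcal I_k}I,\qquad P_2=\bigcap_k\bigcup_{J\in\mathcal J_k}J,\qquad K=P_1\times P_2,\qquad P=K\times[0,1]^{N-2}.$$

*Step 3: the operator.* Fix a $C^\infty$ function $\psi$ with compact support in $(-1,1)^2$ and $\partial_1^2\psi(0,0)=1$. Let

$$g_k(\xi_1,\xi_2)=A_k\rho_k^2\sum_{a,a'}\psi\Big(\frac{\xi_1-a}{\rho_k},\ \frac{\xi_2-a'-4r_k}{r_k}\Big),$$

where $a$ and $a'$ run over the midpoints of the members of $\mathcal I_k$ and $\mathcal J_k$, respectively. The terms are supported in the pairwise disjoint rectangles

$$[a-\rho_k,\ a+\rho_k]\times[a'+3r_k,\ a'+5r_k]. \tag{3.6}$$

Each point of such a rectangle is at a distance between $2r_k$ and $7r_k$ from $K$. Hence rectangles of different levels are also disjoint, and they accumulate only on $K$. For $i+j\le2$,

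$$|\partial_1^i\partial_2^jg_k|\le CA_k\rho_k^{2-i}r_k^{-j}\le C2^{-k}. \tag{3.7}$$

Thus $g=\sum_kg_k$ is of class $C^2$, it is $C^\infty$ outside $K$, and $g''=0$ on $K$.

Regard $g$ as a function of the first two coordinates of $x\in\mathbb R^N$, and set

$$F(x)=x+\varepsilon g(x)e_1 .$$

Here $e_1$ is the first basis vector, and $\varepsilon>0$ satisfies $\varepsilon\sup\|g'\|\le\frac12$. Then (A) holds on $\mathbb R^N$.

*Step 4: $Q_\gamma=\mathbb R^N$.* If $y\notin K\times\mathbb R^{N-2}$, then $F$ is smooth near $y$, so $y\in Q_\gamma$. Let $y\in K\times\mathbb R^{N-2}$ and $h=x-y$. By Lemma 3, it suffices to prove that

$$|g''(x)h^2|\le C\|h\|^{2+\gamma}.$$

We may assume that the first two coordinates of $x$ lie in a rectangle (3.6), since otherwise $g''(x)=0$. Then $\|h\|\ge r_k$. From (3.7) and $A_k\rho_k^2=r_k^{2+\gamma}$ we get

$$|g''(x)h^2|\le C\big(A_kh_1^2+r_k^\gamma h_2^2\big).$$

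The second term in parentheses is at most $\|h\|^{2+\gamma}$. For the first term there are two cases.

If the first coordinate of $y$ lies in $[a-\rho_k,a+\rho_k]$, then

$$A_kh_1^2\le4A_k\rho_k^2=4r_k^{2+\gamma}\le4\|h\|^{2+\gamma}.$$

Otherwise it lies in another member of $\mathcal I_k$. Then $|h_1|\ge R_k-2\rho_k\ge R_k/2$, so

$$A_kh_1^2=R_k^\gamma h_1^2\le2\|h\|^{2+\gamma}.$$

*Step 5: $P\cap\Lambda_\alpha=\emptyset$.* Let $y\in P$. Let $a$ and $a'$ be the midpoints of the members of $\mathcal I_k$ and $\mathcal J_k$ that contain its first two coordinates. Replace these coordinates by $a$ and $a'+4r_k$, and call the resulting point $x$. Then $0<\|x-y\|\le6r_k$, and

$$\|F''(x)-F''(y)\|\ge\varepsilon\,\partial_1^2g(x)=\varepsilon A_k\ge\varepsilon k\|x-y\|^\alpha .$$

Since $k$ is arbitrary, $y\notin\Lambda_\alpha$.

*Step 6: the measure of $P$.* Let $\mu_1$ and $\mu_2$ be the probability measures on $P_1$ and $P_2$ that divide the mass of each interval equally among its subintervals of the next level. At level $k$ the masses are multiplied by at most $R_k/\rho_{k-1}$ and $8r_k/r_{k-1}$, respectively.

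Let $\Delta$ be an interval of length $t$, where $R_{k+1}\le t<R_k$. It meets at most two members of $\mathcal I_k$, and at most $3t/R_{k+1}$ members of $\mathcal I_{k+1}$. Hence

$$\mu_1(\Delta)\le\frac{3R_k}{\rho_{k-1}}\min\Big\{1,\frac t{\rho_k}\Big\}\le\frac{3R_k}{\rho_{k-1}}\Big(\frac t{\rho_k}\Big)^{\nu}.$$

Since $t\ge8r_{k+1}$, it meets at most $3t/(8r_{k+1})$ members of $\mathcal J_{k+1}$. Hence

$$\mu_2(\Delta)\le\frac{3t}{8r_{k+1}}\cdot\frac{8r_{k+1}}{r_k}\cdot\frac{8r_k}{r_{k-1}}=\frac{24t}{r_{k-1}}.$$

Let $\mu$ be the product of $\mu_1$, $\mu_2$ and Lebesgue measure on $[0,1]^{N-2}$. By (3.4) and (3.5), each Borel set $V$ of diameter $t\in[R_{k+1},R_k)$ satisfies

$$\mu(V)\le72M_kt^s\le\tfrac{72}k\,\varphi(t).$$

It follows that $\mu(V)\le\frac{72}k\varphi(\operatorname{diam}V)$ whenever $\operatorname{diam}V<R_k$. Summing over a cover of $P$ gives $\mathcal H^\varphi(P)\ge k/72$ for every $k$. Thus $\mathcal H^\varphi(P)=\infty$.

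Finally, take $\varphi(t)=t^s\log(1/t)$ for small $t$. Then $P$ has dimension at least $s$. By Theorem 8, the dimension of $Q_\gamma\setminus\Lambda_\alpha$ equals $s$. $\square$

**Remark 10.** Let $\gamma=1$. For $\alpha=1$, Theorem 9 gives an operator for which the cubic estimate holds at every solution, while $(H_4)$ fails on a compact set of full dimension $N$. By Theorem 5, such a set never has positive volume.

For $N=2$ and $\alpha=\frac12$, the largest possible dimension is $\frac75$. Letting $\alpha\to0$ in Theorem 8, we see that the points of $Q_1$ at which $F''$ satisfies no centered Hölder condition form a set of dimension at most $N-1$.

The special form of $F$ in Theorem 9 is not essential. By Lemma 3, adding a $C^3$ operator changes neither $Q_\gamma$ nor $\Lambda_\alpha$, as long as (A) is preserved. $\square$

## 4. EXAMPLES

The first example is a class of integral operators with no exceptional solutions. The other two show that Theorem 5(c) needs both finite dimension and uniformity in the starting point.

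**Example 11.** Let $X=Y=C[0,1]$ with the max-norm. Consider the Hammerstein operator

$$F(x)(\tau)=x(\tau)-\int_0^1G(\tau,t)\,\phi(x(t))\,dt,$$

where $G$ is continuous and $\phi\in C^2(\mathbb R)$. Operators of this type appear in [2, Example 8]. Let $D$ be the open set on which $F'$ is invertible. We claim that $Q_\gamma=\Lambda_\gamma$.

Let $y\in E_m$ and $\|h\|=r<1/m$. Fix $\tau$ and put

$$\omega(t)=G(\tau,t)\big[\phi''(y(t)+h(t))-\phi''(y(t))\big].$$

Condition (2.4) gives $\big|\int_0^1\omega h^2\,dt\big|\le m(\sup|h|)^{2+\gamma}$. By bounded convergence, this inequality extends to measurable increments with supremum norm below $1/m$. Apply it to the increment that equals $h$ on

$$V_j^\pm=\{t:\ 2^{-j-1}r<|h(t)|\le2^{-j}r,\ \ \pm\omega(t)>0\}$$

and vanishes elsewhere. We obtain $\int_{V_j^\pm}|\omega|\,dt\le4m(2^{-j}r)^\gamma$. Summing over $j\ge0$ and both signs, and taking the maximum over $\tau$, we get

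$$\|F''(y+h)-F''(y)\|\le\frac{8m}{1-2^{-\gamma}}\,\|h\|^\gamma .$$

So for these operators the local form of $(H_4)$ is necessary and sufficient for the cubic estimate at each solution. $\square$

**Example 12.** Let $X=Y=\ell^2$, and let $\mu$ be any Borel probability measure on $X$. We construct $F$ satisfying (A) such that $\mu$-almost every $y$ belongs to $Q_1$ and to no $\Lambda_\alpha$.

By Ulam's theorem, $\mu$ is carried by the union of an increasing sequence of compact sets $K_k$. Put $r_k=2^{-k^2}$ and $\rho_k=r_k^2$. Coordinates tend to zero uniformly on compact subsets of $\ell^2$. So there are indices $i_1<j_1<i_2<j_2<\cdots$ such that the coordinates with indices $i_k$ and $j_k$ are at most $\rho_k$ in modulus on $K_k$.

With $\psi$ as in the proof of Theorem 9 and $x=(\xi_1,\xi_2,\dots)$, set

$$g_k(x)=2^{-k}\rho_k^2\,\psi\Big(\frac{\xi_{i_k}}{\rho_k},\ \frac{\xi_{j_k}-4r_k}{r_k}\Big),\qquad F(x)=x+\varepsilon\sum_kg_k(x)\,e_1 .$$

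The $C^2$ norm of $g_k$ is at most $C2^{-k}$. Hence (A) holds for small $\varepsilon>0$.

Let $y\in K_{k_0}$, $k\ge k_0$ and $h=x-y$. Then $g_k''(y)=0$. If $g_k''(x)\ne0$, then $|h_{i_k}|\le2\rho_k$ and $2r_k\le|h_{j_k}|\le6r_k$. Therefore

$$|g_k''(x)h^2|\le C2^{-k}\rho_k^2\le C2^{-k}\|h\|^3 .$$

The finitely many $g_k''$ with $k<k_0$ are Lipschitz continuous. So $y\in Q_1$ by Lemma 3.

Now let $x$ be obtained from $y$ by changing the coordinates with indices $i_k$ and $j_k$ to $0$ and $4r_k$. Then $\|x-y\|\le6r_k$, while

$$\|[F''(x)-F''(y)]e_{i_k}^2\|=\varepsilon2^{-k}.$$

Since $2^{-k}r_k^{-\alpha}\to\infty$, we have $y\notin\Lambda_\alpha$ for every $\alpha>0$. $\square$

**Example 13.** We construct a planar operator with the following property. For almost every $y$, condition $(H_4)$ fails, although each Halley sequence started near $y$ satisfies a cubic estimate from some index on. This index depends on the starting point.

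For $k\ge2$ let $r_k=\exp(-3^k(1+1/k))$. Let $\chi_k:\mathbb R\to[0,1]$ be smooth and $2$-periodic, equal to $0$ on $[k^{-2},1-k^{-2}]$ and to $1$ on $[1+k^{-2},2-k^{-2}]$. On $D=(1,2)\times\mathbb R$ define

$$F(\xi_1,\xi_2)=(\xi_1^2,\ \xi_2+g(\xi_1)),\qquad g''(t)=\sum_{k\ge2}kr_k\,\chi_k(t/r_k).$$

Condition (A) holds. By the Borel–Cantelli lemma, almost every $\tau\in(1,2)$ satisfies $\operatorname{dist}(\tau/r_k,\mathbb Z)\ge2k^{-2}$ for all large $k$. Fix such a $\tau$ and a point $y$ with first coordinate $\tau$.

For large $k$, the $k$-th term of $g''$ is constant within distance $k^{-2}r_k$ of $\tau$. Between $\tau$ and $\tau+r_k$ it changes by $\pm kr_k$, while all the other terms together change by $O(r_k)$. Hence $y\notin\Lambda_1$.

Next, let $h$ be small, with $|h|$ outside all the intervals $\Omega_k=[k^{-2}r_k,\ kr_k]$. For each large $k$, either the $k$-th term is constant between $\tau$ and $\tau+h$, or $kr_k<|h|$. The terms of the second kind sum to at most $2|h|$. Thus $g''$ oscillates by $O(|h|)$ between $\tau$ and $\tau+h$. By (2.2),

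$$\|T_y(x)-y\|\le C\|x-y\|^3\quad\text{for $x$ near $y$ with }|\xi_1-\tau|\notin\bigcup_k\Omega_k. \tag{4.1}$$

Since $\Theta(x)=o(\|x-y\|^2)$, identity (2.2) also shows that the method converges from all points near $y$. The first coordinates $t_n$ of the iterates follow Halley's method for $t^2=\tau^2$, so

$$\frac{t_{n+1}-\tau}{t_{n+1}+\tau}=\Big(\frac{t_n-\tau}{t_n+\tau}\Big)^3 .$$

Either $t_n=\tau$ for all $n$, or $\log(1/|t_n-\tau|)=\lambda3^n+O(1)$ for some $\lambda>0$. In the second case, $|t_n-\tau|\in\Omega_k$ implies

$$\lambda3^{n-k}=1+\tfrac1k+O(3^{-k}\log k).$$

The right-hand side tends to $1$ and differs from $1$ for large $k$. But the numbers $\lambda3^i$, $i\in\mathbb Z$, do not accumulate at $1$. So only finitely many $k$, and hence finitely many $n$, can occur. Estimate (4.1) therefore applies to all but finitely many terms of each sequence. $\square$
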